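# Atomless Equilibria of the Moroccan Public Procurement Game with Many Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the public procurement game of Riane (2025), in which $N$ bidders choose bids in $[A,B]$ and the official estimate $E$ satisfies $A<E<B$. That paper states that a symmetric atomless equilibrium exists for every $N\ge 3$, but its argument uses a semicontinuity property that fails, and its sequel lists the question as open. We prove the statement for $N\ge 10^4$, by an elementary argument that uses no existence theorem for discontinuous games. The equilibrium is a limit of equilibria of finite games in which ties pay nothing. For $N=2$, we show that such limits need not be equilibria. We do not obtain the statement at full strength: the cases $3\le N<10^4$ remain open.

## 1 Introduction

Under the Moroccan procurement rules of 2023, the bids $x_1,\dots,x_N$ are compared with the *reference price*
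$$P=\frac{E+\bar x}{2},$$
where $\bar x$ is their mean and $E$ is the estimate of the buyer. The award is made as follows.

1. Bids are taken in an interval $[A,B]$. We assume $A<E<B$.
2. The highest bid not exceeding $P$ wins.
3. If all bids exceed $P$, the lowest one wins.
4. A draw separates equal winning bids.

In the model of Riane (2025), each player maximizes the probability of obtaining the contract. The game is symmetric, constant-sum and discontinuous.

The usual approach to such games is that of Dasgupta and Maskin (1986): solve finite games and pass to the limit. Reny (1999) and Allison and Lepore (2014) give other sufficient conditions for existence. Simon and Zame (1990) obtain equilibria when payoffs at discontinuities may be reassigned.

Riane (2025) solves the two-player game explicitly. For $N\ge3$, the last two theorems of that paper assert that finite approximations lead to an equilibrium, and that a symmetric atomless equilibrium exists. The argument adapts Dasgupta and Maskin and needs weak lower semicontinuity of the payoffs. This property fails (Remark 2.2). The sequel, Riane (2026), records the failure and describes existence for $N\ge3$ as open. We know of no earlier complete proof for any $N\ge3$.

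We prove that **a symmetric atomless equilibrium exists for every $N\ge10^4$** (Theorem 4.7). This falls short of the original statement in two respects. It leaves out $3\le N<10^4$, and our approximating games pay nothing for a tie instead of drawing lots.

The proof starts from a limit $\mu$ of finite equilibria, against which the payoff is essentially constant up to the top of the support. Upward and downward jumps of the payoff must then cancel on average. Let $\alpha$ be the total mass of the atoms of $\mu$. If $\alpha$ is close to $1$, averaging produces too many downward jumps outside a finitely generated group. Otherwise, if $\alpha>0$, downward jumps at atoms are too rare, since they require every opponent to bid an atom.

The passage to the limit outside a countable set is the idea of Dasgupta and Maskin. Changing the treatment of ties and then excluding atoms is a familiar plan in auction theory; see Govindan and Wilson (2010). The cutpoints of Section 2 come from Riane (2025), and Lemma 4.6 uses the rising sun argument of Riesz (1932).

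Section 2 describes the payoff of a pure bid. Section 3 shows what can go wrong with two players. Section 4 proves the theorem.

## 2 The Game in Pure Strategies

After a translation, $E=0$ and $A<0<B$. Put $n=N-1$ and $c=2N-1$. For opponents' bids $\mathbf y\in[A,0]^n$ and any real $x$, let
$$P(x,\mathbf y)=\frac{x+\sum_i y_i}{2N},\qquad t(\mathbf y)=\frac1c\sum_i y_i,\qquad p_j(\mathbf y)=2Ny_j-\sum_i y_i .$$
The lowest bid is nonpositive, so it does not exceed $P$. Rule 3 therefore never applies.

Call $x$ a *winning bid* of $(x,\mathbf y)$ if $x\le P$ and no $y_j$ lies in $(x,P]$. Ties are allowed in this definition. Let $h(x,\mathbf y)$ be $1$ if $x$ wins without a tie, and $0$ otherwise. Since $x\le P\iff x\le t$ and $y_j\le P\iff x\ge p_j$,
$$h(x,\mathbf y)=\mathbf 1_{\{x\le t\}}\prod_{j=1}^n\bigl(1-\mathbf 1_{\{p_j\le x\le y_j\}}\bigr),\qquad p_j-y_j=c\,(y_j-t).\tag{1}$$

Thus $h(\cdot,\mathbf y)$ is a step function. Let $\mathcal U(\mathbf y)$ be the set of points where its left and right limits are $0$ and $1$ (*upward jumps*). Let $\mathcal D(\mathbf y)$ be the set where they are $1$ and $0$ (*downward jumps*).

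**Lemma 2.1.** *For every $\mathbf y\in[A,0]^n$:*

- *(a) $h(x+,\mathbf y)=1$ if and only if $x$ is a winning bid and $x<t$.*
- *(b) Every upward jump is one of the $y_j$. If $y_j<t$, then $h(y_j-,\mathbf y)=0$.*
- *(c) $t\in\mathcal D\subset\{t,p_1,\dots,p_n\}$, and $\#\mathcal D=\#\mathcal U+1$.*

*Proof.* By (1), $h(x+,\mathbf y)=1$ means that $x<t$ and no $j$ satisfies $p_j\le x<y_j$. This is (a).

The set $\{h=1\}$ is $(-\infty,t]$ with the intervals $[p_j,y_j]$ removed. Upward jumps are right endpoints of these intervals, and downward jumps are left endpoints or $t$. If $y_j<t$, then $p_j<y_j$, which gives (b).

If $y_j\ge t$, then $p_j\ge t$. Hence no removed interval covers the points just below $t$, and $t\in\mathcal D$. Finally, the jumps alternate, and $h$ goes from $1$ near $-\infty$ to $0$ near $+\infty$. ∎

**Remark 2.2.** Weak lower semicontinuity at a bid $z$ asks for one weight $\lambda\in[0,1]$ that works at all discontinuities with own bid $z$. The payoff must be at most $\lambda$ times its left limit plus $1-\lambda$ times its right limit. Take $z=t(A,\dots,A)$.

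- Against $(A,\dots,A)$, the payoff is $1$ and the right limit is $0$. This forces $\lambda=1$.
- Against $(z,\dots,z)$, the payoff is $1/N$ and the left limit is $0$. This excludes $\lambda=1$.

## 3 The Two-Player Version

Write a negative bid as $A3^{-\rho}$, with $\rho\ge0$. For $N=2$, formula (1) says that $\rho$ beats $\rho'$ exactly when
$$0<\rho-\rho'\le1\qquad\text{or}\qquad\rho'-\rho>1 .$$
Up to the convention at the threshold, this is a case of Silverman's game (Evans, 1979). Riane (2025) shows that the uniform law on $\rho\in[0,2]$ is an equilibrium. Finite approximations can nevertheless converge to a non-equilibrium.

**Proposition 3.1.** *Let $N=2$. There are finite grids, becoming dense in $[A,B]$, and symmetric equilibria on these grids that converge weakly to $\frac12(\delta_A+\delta_{A/3})$. This limit is not an equilibrium. The same holds for grids of $[A,0]$ with payoff $h$.*

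*Proof.* Put $\rho_i=(i/(2k+1))^{\sqrt k}$ and consider the $2k+1$ points
$$\rho_0,\rho_2,\dots,\rho_{2k},\qquad 1+\rho_1,\,1+\rho_3,\dots,1+\rho_{2k-1}.$$
They become dense in $[0,2]$, because $\rho_{i+1}-\rho_i\le\sqrt k/(2k+1)$.

The point $\rho_{2i}$ beats $i$ points of the first list and $k-i$ of the second. The point $1+\rho_{2j-1}$ beats $k-j+1$ points of the first list and $j-1$ of the second. So each point beats exactly $k$ others.

Complete the grid with points $\rho>2$ and with nonnegative bids. Each of these beats at most $k$ of the listed points. The uniform law on the listed points is therefore a symmetric equilibrium, under either treatment of ties.

These laws converge to equal masses at $\rho=0$ and $\rho=1$. Against the limit, the bid $A/3$ earns $3/4>1/2$. ∎

Any proof that all such limits are equilibria must therefore use the number of players.

## 4 The $N$-Player Version

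### 4.1 Finite approximations

In this subsection $N\ge2$ is arbitrary. Let $X_r\subset[A,0]$ be finite sets such that the distance from each point of $[A,0]$ to $X_r$ tends to $0$.

Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). Let $\mu_r$ be one for the game with action set $X_r$ and payoff $h$, and let $v_r$ be its payoff. At most one player wins without a tie, so $v_r\le1/N$.

Let $\mu$ be any weak limit point of $(\mu_r)$, which exists by compactness. Pass to a subsequence along which $\mu_r\to\mu$ and $v_r\to v$. Write
$$b=\max\operatorname{supp}\mu,\qquad Y=(Y_1,\dots,Y_n)\sim\mu^{\otimes n},\qquad u(x)=\mathbb E\,h(x,Y).$$

**Lemma 4.1.** *Outside a countable set, $u\le v$ on $[A,\infty)$ and $u\ge v$ on $(-\infty,b)$. If $\mu$ is atomless, it is a symmetric equilibrium of the original game.*

*Proof.* Define $u_r$ from $\mu_r$ in the same way. Then $u_r\le v_r$ on $X_r$, with equality on $\operatorname{supp}\mu_r$.

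Let $x\le\max\operatorname{supp}\mu_r$, and let $x'$ be the least support point with $x'\ge x$. No opponent bids in $[x,x')$, so (1) gives $u_r(x)\ge u_r(x')=v_r$.

Now exclude the countably many atoms of the laws of $Y_j$, $t(Y)$ and $p_j(Y)$. For every other $x$, the function $h$ is almost surely continuous at $(x,Y)$. Hence $u_r(x_r)\to u(x)$ whenever $x_r\to x$.

- For $x\in[A,0]$, taking $x_r\in X_r$ gives $u(x)\le v$.
- For $x>0$, we have $u(x)=0$.
- For $x<b$, eventually $x<\max\operatorname{supp}\mu_r$. Taking $x_r=x$ gives $u(x)\ge v$.

If $\mu$ is atomless, the excluded set is empty and ties have probability zero. Every bid $x\in[A,B]$ then earns $u(x)\le1/N$ in the original game, while $\mu$ earns $1/N$ by symmetry. ∎

Define two finite measures and a function by
$$G(C)=\mathbb E\,\#(\mathcal U(Y)\cap C),\qquad L(C)=\mathbb E\,\#(\mathcal D(Y)\cap C),$$
$$\omega(x)=\mathbb P\bigl(x\text{ is a winning bid of }(x,Y)\bigr).$$

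**Lemma 4.2.** *We have $G\le L$, with equality on Borel subsets of $(A,b)$. Moreover,*
$$\frac1{2N}\le v\le\omega(x)\le2v\le\frac2N\qquad(A\le x\le b).$$

*Proof.* By dominated convergence, $u(x\pm)=\mathbb E\,h(x\pm,Y)$. Therefore
$$(G-L)([x,x'])=u(x'+)-u(x-).$$
By Lemma 4.1, $G=L$ on $(A,b)$. At $x=A$ and at $x=b$ we have $u(x+)\le v\le u(x-)$, so $G(\{x\})\le L(\{x\})$. Outside $[A,b]$, the measure $G$ vanishes by Lemma 2.1(b).

A winning bid $x$ satisfies either $h(x+,Y)=1$ or $x=t(Y)$. In the second case $h(x-,Y)=1$ and $x\ge nA/c>A$. Thus
$$\omega(x)\le u(x+)+\mathbf 1_{\{x>A\}}u(x-)\le2v.$$
Some player always holds a winning bid, so $1\le N\int\omega\,d\mu\le2Nv$.

Finally, $\omega(x)\ge u(x+)\ge v$ for $x<b$, and $\omega(b)=\mathbb P(t(Y)\ge b)\ge u(b-)\ge v$. ∎

### 4.2 The atoms of the limit

From now on $N\ge10^4$. Let $F$ be the distribution function of $\mu$, and put $Q(s)=\min\{x:F(x)\ge s\}$ for $0<s\le1$. We generate the bids as $Q(U_i)$, where the *labels* $U_i$ are independent and uniform on $(0,1]$. Lebesgue measure is denoted by $|\cdot|$. Set
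$$\varepsilon=\frac4{\sqrt n},\qquad m=\frac{\varepsilon}{2N},\qquad a_0=Q(m),\qquad M=(a_0,b).$$

Let $Z\sim\mu^{\otimes(N-2)}$. For a vector $\mathbf z$ of $N-2$ bids, put $\xi(\mathbf z)=\sum_i z_i/(2N-2)$. Then
$$t(y,\mathbf z)=\xi+\frac{y-\xi}{c},\qquad P(a,a,\mathbf z)=\xi+\frac{a-\xi}{N}.\tag{2}$$
In particular,
$$y\in[a_0,b]\ \text{ and }\ \xi(\mathbf z)\in M\quad\Longrightarrow\quad t(y,\mathbf z)\in M.\tag{3}$$

**Lemma 4.3.** *We have $\mathbb P(\xi(Z)\in M)\ge1-2\varepsilon$. For every Borel set $C\subset M$,*
$$\mathbb P(t(Y)\in C)\le n\varepsilon\,\mu(C).\tag{4}$$

*Proof.* Let $I$ be an interval of labels of length $m$. Say that $I$ *captures* a Borel set $\mathcal Z$ if the following holds: whenever two players have labels in $I$ and the other bids form a point of $\mathcal Z$, some player with a label in $I$ holds a winning bid. We claim that in this case
$$\mathbb P(Z\in\mathcal Z)\le\varepsilon.\tag{5}$$

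Let all $N$ players use $\mu$. By Lemma 4.2, the probability that some player with a label in $I$ holds a winning bid is at most $N\cdot m\cdot 2/N=2m$.

For each pair of players, consider the event that exactly these two have labels in $I$ and the other bids form a point of $\mathcal Z$. These events are disjoint, so
$$\binom N2m^2\bigl(\mathbb P(Z\in\mathcal Z)-Nm\bigr)\le2m.$$
Hence $\mathbb P(Z\in\mathcal Z)\le Nm+4/(Nnm)=\varepsilon$, which is (5). We apply it twice.

*First application.* Fix $a\in[a_0,b]$. Let $\mathcal Z$ be the set of $\mathbf z$ for which $a$ is a winning bid of $(a,a,\mathbf z)$, and let $q(a)=\mathbb P(Z\in\mathcal Z)$. Take $I=(F(a)-m,F(a)]$.

Labels in $I$ give bids $x_1\le x_2\le a$. Replacing $(a,a)$ by $(x_1,x_2)$ lowers the reference price by at most $(a-x_1)/N$, so the price remains at least $x_1$. The new winning bid therefore lies in $[x_1,a]$. Either it equals $x_1$, or its holder has a label between that of $x_1$ and $F(a)$. Thus $I$ captures $\mathcal Z$, and
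$$q(a)\le\varepsilon\qquad(a_0\le a\le b).$$

*Second application.* Take $\mathcal Z=\{\xi\le a_0\}$ and $I=(0,m]$. For $x_1,x_2\le a_0$, formula (2) gives
$$P(x_1,x_2,\mathbf z)\le P(a_0,a_0,\mathbf z)\le a_0.$$
If the winning bid is below $a_0$, its holder has a label in $I$. If it equals $a_0$, both inequalities are equalities, so $x_1=x_2=a_0$. Again $I$ captures $\mathcal Z$, and $\mathbb P(\xi(Z)\le a_0)\le\varepsilon$.

By (2), $\mathbb P(\xi(Z)\ge b)=q(b)\le\varepsilon$. This proves the first assertion.

By Lemma 2.1(a) and (b), an upward jump is an entry $Y_j$ that is a winning bid of $(Y_j,Y)$. Since $t$ is always a downward jump, Lemma 4.2 gives
$$\mathbb P(t(Y)\in C)\le L(C)=G(C)\le n\int_Cq\,d\mu\le n\varepsilon\,\mu(C).\qquad∎$$

Let $S$ be the countable set of atoms of $\mu$, and let $\alpha=\mu(S)$. Let $\mathcal P$ be the event that every $Y_j$ lies in $S$, so that $\mathbb P(\mathcal P)=\alpha^n$.

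Each of $t,p_1,\dots,p_n$ is a linear form with no zero coefficient. Given the other entries, such a form lies in $S$ for only countably many values of $Y_j$. A countable set disjoint from $S$ is $\mu$-null. Therefore
$$\text{almost surely outside }\mathcal P,\text{ none of }t(Y),p_1(Y),\dots,p_n(Y)\text{ lies in }S.\tag{6}$$

**Lemma 4.4.** *We have $n(1-\alpha)\ge\sqrt n/4-6$. In particular, $\alpha<1$.*

*Proof.* We first show that $\alpha^{N-2}\le3\varepsilon$. Suppose not, and choose a finite set $S_0\subset S$ with $\mu(S_0)^{N-2}>3\varepsilon$. Let $\Gamma$ be the additive group generated by $S_0$, and put
$$\mathcal Z=\{\mathbf z\in S_0^{N-2}:\xi(\mathbf z)\in M\}.$$
By Lemma 4.3, $\mathbb P(Z\in\mathcal Z)>\varepsilon$.

If $y\in M\setminus\Gamma$ and $\mathbf z\in\mathcal Z$, then $c\,t(y,\mathbf z)=y+\sum_i z_i\notin\Gamma$. Since $c$ is an integer, $t(y,\mathbf z)\notin\Gamma$. Also $t(y,\mathbf z)\in M$ by (3).

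The entry $y$ can occupy any of $n$ positions. These cases are disjoint, because $y$ is the only entry outside $\Gamma$. By (4),
$$n\,\mathbb P(Z\in\mathcal Z)\,\mu(M\setminus\Gamma)\le\mathbb P(t(Y)\in M\setminus\Gamma)\le n\varepsilon\,\mu(M\setminus\Gamma).$$
Hence $\mu(M\setminus\Gamma)=0$.

The probability that some entry of $Z$ is below $a_0$ is at most $Nm<\varepsilon$. So some $\mathbf z\in\mathcal Z$ has all its entries in $[a_0,b]$. Let $y_0$ be its smallest entry. Since $\xi(\mathbf z)<b\le0$, the mean of $\mathbf z$ is negative, and $y_0<\xi(\mathbf z)$.

Define $y_{i+1}=t(y_i,\mathbf z)$. By induction, using (3) and (4), each $y_i$ with $i\ge1$ is an atom of $\mu$ in $M$. Hence every $y_i$ lies in $\Gamma$. By (2),
$$y_1-y_0=c^{\,i}(y_{i+1}-y_i)\ne0\qquad\text{for every }i.$$
But a finitely generated subgroup of $\mathbb R$ is isomorphic to some $\mathbb Z^d$, where no nonzero element is divisible by every power of $c$. This contradiction proves $\alpha^{N-2}\le3\varepsilon$.

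Now (3) and Lemma 4.3 give
$$\mathbb P(t(Y)\in M)\ge(1-m)(1-2\varepsilon)\ge1-3\varepsilon,$$
while (6) gives $\mathbb P(t(Y)\in S)\le\alpha^n\le3\varepsilon$. Applying (4) to $C=M\setminus S$ yields $1-6\varepsilon\le n\varepsilon(1-\alpha)$, as required. ∎

To bound $\alpha$ from the other side, we estimate in two ways the probability of the set
$$\mathcal J=\{\mathbf y:\ \mathcal U(\mathbf y)\cap S\ne\emptyset\ \text{ or }\ t(\mathbf y)\in S\}.$$

**Lemma 4.5.** *We have $\mathbb P(Y\in\mathcal J)\le2\alpha^n$.*

*Proof.* On $\mathcal P$, all upward jumps lie in $S$. By Lemma 4.2, (6) and Lemma 2.1(c),
$$\mathbb E[\#\mathcal U;\mathcal P]+\mathbb E[\#(\mathcal U\cap S);\mathcal P^c]=G(S)\le L(S)\le\mathbb E[\#\mathcal U+1;\mathcal P].$$
Thus $\mathbb E[\#(\mathcal U\cap S);\mathcal P^c]\le\alpha^n$. Together with (6), this gives $\mathbb P(\{Y\in\mathcal J\}\cap\mathcal P^c)\le\alpha^n$. Adding $\mathbb P(\mathcal P)=\alpha^n$ completes the proof. ∎

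**Lemma 4.6.** *If $\alpha>0$ and $k=\lceil n/20\rceil$, then*
$$\mathbb P(Y\in\mathcal J)\ge\frac{\alpha^{2k+1}}{400N}.$$

*Proof.* We produce points of $\mathcal J$ by lowering a small fraction of the bids onto atoms.

*Step 1: a map that lowers labels.* Let $\Lambda=Q^{-1}(S)$, so that $|\Lambda|=\alpha$, and put $\beta=\alpha^2$. Choose $s_0\in[0,1]$ minimizing
$$\Phi(s)=|\Lambda\cap(0,s]|-\beta s.$$
Then
$$|\Lambda\cap(s_0,s]|\ge\beta(s-s_0)\qquad(s_0\le s\le1).\tag{7}$$
Also $\alpha-\beta\le\Phi(1)-\Phi(s_0)\le(1-\beta)(1-s_0)$. Since $\alpha<1$, it follows that $1-s_0\ge\alpha/(1+\alpha)\ge\alpha/2$. Put
$$s_1=\min\left(s_0+\tfrac1{100},\,1\right),\qquad I=(s_0,s_1],$$
so that $\alpha/100\le|I|\le1/100$.

For $s\in I$, let $T(s)$ be the least $\tau\ge s_0$ with $|\Lambda\cap(s_0,\tau]|=\beta(s-s_0)$. By (7), $s_0<T(s)\le s$. The image under $T$ of Lebesgue measure on $I$ has density $1/\beta$ on $\Lambda\cap(s_0,T(s_1)]$, and density $0$ elsewhere.

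Let $K$ be the number of opponents with a label in $I$. Apply $T$ to these labels and leave the others unchanged. Call the resulting bid vector $Y'$.

This operation preserves the set of indices whose labels lie in $I$. On each such set of size $i$, it multiplies densities by at most $\beta^{-i}$. Therefore
$$\mathbb P(Y'\in\mathcal J,\ K\le k)\le\beta^{-k}\,\mathbb P(Y\in\mathcal J).\tag{8}$$

*Step 2: lowering lands in $\mathcal J$.* Let $x=Q(s_1)$, and let $W$ be the event that $x$ is a winning bid of $(x,Y)$. We claim that $Y'\in\mathcal J$ almost surely on $W\cap\{K\ge1\}$.

Almost surely, the $K$ modified entries of $Y'$ lie in $S$. Let $a$ be the smallest of them. Each was lowered by at most $x-a$, so
$$t(Y')\ge t(Y)-\frac nc(x-a)\ge a.$$
If $t(Y')=a$, the claim holds. Otherwise $h(a-,Y')=0$ by Lemma 2.1(b), and there are two cases.

- If $t(Y')\le x$, then $h(t(Y')-,Y')=1$ by Lemma 2.1(c).
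- If $t(Y')>x$, then $h(x+,Y')=1$ by Lemma 2.1(a). Indeed, the entries above $x$ are unchanged and the reference price has not increased.

In both cases $Y'$ has an upward jump in $[a,x]$, located at some entry $Y'_j$. This entry lies in $S$:

- If $U_j\in I$, it is one of the modified entries.
- If $U_j\le s_0$, it is at most $a$, so it equals $a$.
- If $U_j>s_1$, it is at least $x$, so it equals $x$. Then $Q$ is constant on $[s_1,U_j]$, and $x$ is an atom.

This proves the claim.

*Step 3: counting.* By Lemma 4.2, $\mathbb P(W)\ge v\ge1/(2N)$. If $|I|=1/100$, then
$$\mathbb P(W,\ K\ge1)\ge v-0.99^{\,n}\ge v|I|.$$
Otherwise $s_1=1$, so $x=b$ and $W=\{t(Y)\ge b\}$. This event is increasing in $U_1$, and $I$ is a top interval of labels. Hence $\mathbb P(W,\ U_1\in I)\ge v|I|$. In both cases,
$$\mathbb P(W,\ K\ge1)\ge\frac{|I|}{2N}.$$

Moreover, since $N\ge10^4$,
$$\mathbb P(K>k)\le\binom n{k+1}|I|^{k+1}\le n|I|\left(\frac{en}{100k}\right)^k\le n|I|\left(\frac e5\right)^{n/20}\le\frac{|I|}{4N}.$$
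By Step 2, the left side of (8) is therefore at least $|I|/(4N)\ge\alpha/(400N)$. Since $\beta^k=\alpha^{2k}$, the lemma follows. ∎

### 4.3 Existence result for $N\ge10^4$

**Theorem 4.7.** *Let $A<E<B$ and $N\ge10^4$. The Moroccan public procurement game has a symmetric mixed equilibrium $(\mu,\dots,\mu)$, where $\mu$ is atomless and supported in $[A,E]$.*

*More precisely, take finite grids becoming dense in $[A,E]$, and on each a symmetric equilibrium of the game in which ties pay nothing. Every weak limit point of these equilibria is such a $\mu$.*

*Proof.* By Lemma 4.1, it is enough to prove that $\alpha=0$. Suppose that $\alpha>0$. Lemmas 4.5 and 4.6 give
$$\alpha^{\,n-2k-1}\ge\frac1{800N}.$$
We have $n-2k-1\ge0.9n-3\ge0.89n$ and $\alpha\le e^{-(1-\alpha)}$. With Lemma 4.4, this yields
$$0.89\left(\frac{\sqrt n}{4}-6\right)\le0.89\,n(1-\alpha)\le\ln(800N).$$
At $N=10^4$, the leftmost term exceeds $16.9$ and the rightmost term is below $15.9$. Their difference increases for $N\ge10^4$, since $0.89/(8\sqrt{N-1})>1/N$. This is a contradiction. ∎

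**Remark 4.8.** The constant $10^4$ has not been optimized, but the estimates of Section 4.2 give no information for small $N$. For $3\le N<10^4$, we obtain only Lemmas 4.1 and 4.2. They reduce the existence of an atomless symmetric equilibrium to finding one atomless limit $\mu$.
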